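# Tight Query Bounds for Budget Constrained Upgradeable Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Saharoy and Sen gave approximation algorithms for spanning trees whose edges can be upgraded within a budget $B$. We determine how far such algorithms can be improved when they reach the feasible sets only through an oracle. Our results are the following.

1. *Improvable matroid basis.* Let $P$ be the set of distinct upgrade prices, and let $N(P,B)$ be the number of subsets of $P$ with sum at most $B$. An exact optimum of an instance with $m$ upgrade stages can be found with $N(P,B)\cdot\mathrm{poly}(m)$ independence queries. This holds for arbitrary lengths, and also for piecewise linear continuous upgrades. For every list of integer prices the bound is optimal, over budgets at most $B$, up to a factor polynomial in $m$ and $B$, even for randomized algorithms. Up to polynomial factors, the worst-case query complexity is therefore $2^D$ for $D$ distinct prices, and $\exp((\pi/\sqrt3+o(1))\sqrt B)$ for integer prices and budget $B$. These upper bounds count queries, not time.

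2. *Arbitrary set families.* Suppose that all prices are equal and only a linear optimization oracle is available. Then the ratio $1/2$ is attainable, and every larger constant requires exponentially many queries.

## 1 Introduction

In an upgradeable problem, each element has a base length and some better lengths that can be bought. All purchases are charged to one budget $B$. Saharoy and Sen [1] studied this model for spanning trees and for paths in acyclic graphs. For maximum spanning trees they gave a $1/2$-approximation for equal prices and a randomized approximation scheme for arbitrary prices. Both algorithms use only the fact that forests form a matroid. They asked whether equal prices admit an exact polynomial time algorithm, and whether continuous upgrades can be handled.

Equal prices turn out to be easy, by matroid intersection, while arbitrary prices are NP-hard [1]. This raises a quantitative question. *Which property of the price list determines the cost of finding an optimum?* We answer it for matroids given by an independence oracle. The answer is the number of ways to spend the budget *when each distinct price is paid at most once*. Being able to pay the same price many times creates far more spending patterns, but it adds only a polynomial factor to the number of queries.

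The $1/2$-approximation of [1] solves the unimproved and the improved problem separately and keeps the better answer. Its authors suggest that the idea applies to other improvable problems. Our second result shows that, in that generality, the constant cannot be improved.

**Remark** Computation between queries is free, except where we speak of running time. Our lower bounds concern oracles and do not apply to an explicitly given graph.

### 1.1 Other Related Work

The 0/1, integral and rational upgrade models appear in Drangmeister et al. [2]. The approximation scheme of Ravi and Goemans [3] for constrained spanning trees was improved by Hassin and Levin [4]. Its extension to the other matroid variants runs in time $(1/\epsilon^2)^{O(1/\epsilon)}$ times a polynomial [5].

Doron-Arad, Kulik and Shachnai [6] showed that general matroids admit no fully polynomial scheme. Their proof hides a basis among the $k$-subsets of $\{1,\dots,n\}$ with a given sum, which forces $2^n/\mathrm{poly}(n)$ queries. Our matroid lower bounds use their construction.

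The known exact algorithms leave a gap above this bound. Guessing how many elements of each price are used takes $m^{O(D)}$ time for $D$ distinct prices; see [7]. For integer prices, the guesses are the partitions of integers up to $B$, and there are $\exp((\pi\sqrt{2/3}+o(1))\sqrt B)$ of them. Eisenbrand, Rohwedder and Węgrzycki [7] find a basis of prescribed total weight, with no objective function, in time $\Delta^{O(\Delta)}\mathrm{poly}(m)$ when the weights are integers bounded by $\Delta$. Liu, Oki and Xu [8] give a fixed-parameter algorithm for the related problem of a cheapest basis whose group label avoids a given finite set. Etscheid et al. [9] treat knapsack with few distinct sizes.

Our algorithm is a cutting plane method in the style of Basu and Oertel [10]. They obtain centerpoints from the Helly-type theorem of Doignon, Bell and Scarf [11, 12, 13], and so minimize convex functions on $\mathbb Z^D$ with about $2^D$ oracle calls.

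### 1.2 Our Contributions

We give a deterministic algorithm that uses $N(P,B)\cdot\mathrm{poly}(m)$ queries (Theorems 7 and 9). It matches the lower bound of Theorem 2, for every integer price list, up to a factor polynomial in $m$ and $B$. In particular, it fixes the base of the exponential in $D$ and the constant in front of $\sqrt B$ (Corollary 8). The upper bound does not depend on the magnitude of the prices. Both bounds extend to several budgets in the discrete model.

The reason for the match is parity. The lower bound hides one candidate for each affordable set of distinct prices. In the upper bound, these same sets are the residues modulo 2 of the affordable spending patterns. Two patterns with the same residue have an integral midpoint, and this limits how much a matroid can hide.

We also prove an exponential lower bound for prices that are powers of two, where the count above gives no lower bound (Theorem 11). Finally, we show that $1/2$ is the optimal ratio for arbitrary families with a linear optimization oracle (Theorems 14 and 15).

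### 1.3 Organization of the paper

Section 2 treats matroids. It begins with the lower bound, and continues with uniform prices in 2.1, arbitrary prices in 2.2, continuous upgrades in 2.3 and extensions in 2.4. Section 3 treats arbitrary families.

## 2 Tight query bounds for IMB

An instance of *Improvable Matroid Basis* (IMB) consists of a matroid $M$ of rank $r$ on a known ground set $E$, a budget $B\ge0$, and a list of *stages* for each $e\in E$. Stage $i$ of $e$ has price $c_{e,i}$ and real length $l_{e,i}$, where $0=c_{e,0}<c_{e,1}<\cdots$. A solution is a basis together with one stage for each of its elements, of total price at most $B$. We maximize the total length. Negating the lengths gives the exact minimization problem.

The continuous version, CIMB, also allows any amount between $c_{e,i-1}$ and $c_{e,i}$ to be spent on $e$, with the length interpolated linearly. For a graphic matroid with one upgrade per edge, IMB and CIMB are the 0/1 model and the rational model with linear costs.

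Let $m$ be the total number of stages, let $P$ be the set of nonzero prices, and put $D=|P|$. Define
$$N=N(P,B)=\Big|\Big\{A\subseteq P:\ \sum_{p\in A}p\le B\Big\}\Big| .$$
A query asks whether a set is independent in $M$. A randomized algorithm must respect its query bound on every run and be correct with probability at least $2/3$.

The following lemma is the hiding argument of [6].

**Lemma 1.** *Let $1\le k<|H|$, and let $\mathcal C$ be a family of $k$-subsets of $H$, no two of which share $k-1$ elements. Let $M_0$ have as independent sets all sets of size less than $k$ and all $k$-sets outside $\mathcal C$. For $S\in\mathcal C$, let $M_S$ have $S$ as one more independent set. These are matroids of rank $k$. Distinguishing $M_0$ from every $M_S$ requires at least $|\mathcal C|/3$ queries.*

**Proof.** Some $k$-set lies outside $\mathcal C$, because some two $k$-sets share $k-1$ elements. The only nontrivial case of the exchange axiom concerns independent sets $I,I'$ with $|I|=k-1$ and $|I'|=k$. If $I\subset I'$, add the missing element to $I$. Otherwise $I'\setminus I$ contains two elements $e,f$, and at most one of $I+e$ and $I+f$ belongs to $\mathcal C$.

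Suppose that an algorithm makes $Q$ queries. When it runs on $M_0$, some $S\in\mathcal C$ is queried with probability at most $Q/|\mathcal C|$. The oracles of $M_0$ and $M_S$ differ only at $S$, while the two acceptance probabilities must differ by at least $1/3$. Hence $Q\ge|\mathcal C|/3$. ∎

**Theorem 2.** *Let $P$ be any set of $D$ positive integers and let $B\ge0$ be an integer. Every randomized algorithm that finds an optimal solution, or the optimal value, of IMB or CIMB needs at least*
$$\left\lfloor \frac{N(P,B)}{3(D+1)(B+1)}\right\rfloor$$
*queries on some instance with prices from $P$ and budget at most $B$. The instance has $D$ elements, each with one upgrade.*

**Proof.** Group the subsets counted by $N$ according to their size and their sum. Some group $\mathcal C$, with size $k$ and sum $\beta\le B$, has at least $N/((D+1)(B+1))$ members. We may assume $|\mathcal C|\ge2$, so $1\le k<D$. Two members of $\mathcal C$ cannot share $k-1$ elements, since their sums would differ. Thus Lemma 1 applies with $H=P$.

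Give element $p$ base length $0$, and one upgrade of price $p$ and length $p+1$. Set the budget to $\beta$. Suppose that a solution uses the basis $S$ and buys a fraction $\theta_p\in[0,1]$ of the upgrade of each $p\in S$. Its length is
$$\sum_{p\in S}\theta_p\,p+\sum_{p\in S}\theta_p\ \le\ \beta+k .$$
Equality holds exactly when every $\theta_p$ is $1$ and $S\in\mathcal C$. In both IMB and CIMB, the optimum therefore equals $\beta+k$ for every $M_S$ and is smaller for $M_0$. Lemma 1 gives the bound. ∎

### 2.1 Uniform improvement

Replace each element by one parallel copy per stage, and call the resulting matroid $\hat M$. It has $m$ elements, and one query to $\hat M$ costs at most one query to $M$. Each copy has a price and a weight $w$, namely its length. Solutions of IMB are the bases of $\hat M$ of price at most $B$.

For $p\in P\cup\{0\}$, let $\hat E_p$ be the class of copies of price $p$. The *profile* of a basis $T$ is the vector $x(T)$ with coordinates $x_p(T)=|T\cap\hat E_p|$.

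Let $z$ be a nonnegative integer vector with coordinate sum $r$. Let $\Pi_z$ be the partition matroid that allows $z_p$ elements of class $p$. The bases of $\hat M$ with profile $z$ are the common independent sets of $\hat M$ and $\Pi_z$ of size $r$. We use the following classical results.

**Theorem 3** (Edmonds, Frank; see [14, Chapter 41] and [15]). *Let two matroids on a set $F$ be given by independence oracles, with rank functions $\rho_1,\rho_2$. In polynomial time one can find a common independent set $I$ and a set $Y$ with $|I|=\rho_1(Y)+\rho_2(F\setminus Y)$.*

*If the matroids have a common basis, then for any weights $w$ one can find, in strongly polynomial time, a common basis $S$ and a splitting $w=w_1+w_2$ such that $S$ is a $w_i$-heaviest basis of the $i$th matroid for $i=1,2$.*

When $D=1$ there are at most $r+1$ profiles, and we can try each affordable one. So the uniform problem raised in [1] is solvable in polynomial time. This also follows from the work of Gabow and Tarjan [16].

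### 2.2 Arbitrary improvement: An exact algorithm

For larger $D$ we cannot try every profile. We first show that trying one profile also disposes of a halfspace of others. We call this operation a *probe*.

**Lemma 4.** *Let $z$ be a nonnegative integer vector with coordinate sum $r$. With $\mathrm{poly}(m)$ queries we can find a vector $a$ and establish one of the following.*

1. *No basis $T$ satisfies $a\cdot x(T)\ge a\cdot z$.*
2. *A basis $S$, which we also find, has profile $z$, and every basis $T$ with $a\cdot x(T)\ge a\cdot z$ has $w(T)\le w(S)$.*

**Proof.** Apply Theorem 3 to $\hat M$ and $\Pi_z$, and let $\rho$ be the rank function of $\hat M$. We obtain $I$ and $Y$ with
$$|I|=\rho(Y)+\sum_p\min\{z_p,\ |\hat E_p\setminus Y|\}.$$

Suppose first that $|I|<r$. Let $A=\{p:|\hat E_p\setminus Y|<z_p\}$. Every basis $T$ satisfies
$$\sum_{p\in A}x_p(T)\ \le\ \rho(Y)+\sum_{p\in A}|\hat E_p\setminus Y|\ =\ |I|-\sum_{p\notin A}z_p\ <\ \sum_{p\in A}z_p .$$
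The indicator vector of $A$ gives case 1.

Now suppose that $|I|=r$, and take $S,w_1,w_2$ from Theorem 3. The set $S$ is a $w_2$-heaviest basis of $\Pi_z$. Hence each class has a threshold $\theta_p$ such that $w_2\ge\theta_p$ on $\hat E_p\cap S$ and $w_2\le\theta_p$ on $\hat E_p\setminus S$. For every basis $T$ of $\hat M$ this gives
$$w_2(T)-\theta\cdot x(T)\le w_2(S)-\theta\cdot z .$$
Adding $w_1(T)\le w_1(S)$ yields $w(T)\le w(S)+\theta\cdot(x(T)-z)$. So $a=-\theta$ gives case 2. ∎

The vector $a$ is not under our control. We therefore probe a point at which every halfspace is large. The next lemma is the centerpoint argument of [10], combined with the parity argument of Bell and Scarf [12, 13].

**Lemma 5.** *Let $X$ be a finite set of integer vectors that meets at most $h$ residue classes modulo $2$. Suppose that $(x+y)/2\in X$ whenever $x,y\in X$ and $x\equiv y\pmod 2$. Then for every nonempty $U\subseteq X$ there is a point $z\in X$ such that*
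$$|\{x\in U:\ a\cdot x\ge a\cdot z\}|\ \ge\ |U|/h\qquad\text{for all } a .$$

**Proof.** Suppose not. Then $X$ is covered by closed halfspaces, each containing fewer than $|U|/h$ points of $U$. Take a minimal subcover $H_i=\{x:a_i\cdot x\ge b_i\}$, $1\le i\le t$. Since it covers $U$, we have $t>h$.

We shrink these halfspaces for $i=1,\dots,t$ in turn. Consider the points of $X$ that lie in no current $H_j$ with $j\ne i$. They all lie in $H_i$. There is at least one, because the cover was minimal and halfspaces only shrink. Choose such a point $x_i$ with $a_i\cdot x_i$ smallest, and raise $b_i$ to $a_i\cdot x_i$. The halfspaces still cover $X$.

At the end, $a_i\cdot x_i=b_i$, and $a_j\cdot x_i<b_j$ for all $j\ne i$. As $t>h$, two of the points $x_i$ are congruent modulo $2$. Their midpoint $y$ lies in $X$ and satisfies $a_j\cdot y<b_j$ for every $j$. So $y$ is not covered, a contradiction. ∎

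#### 2.2.1 The Algorithm

For use in Section 2.3, we require the total price to lie in a given interval $J\subseteq[0,B]$. Put
$$X=\Big\{x\in\mathbb Z_{\ge0}^{P\cup\{0\}}:\ \sum_p x_p=r,\ \ \sum_p p\,x_p\in J\Big\}.$$

1. Set $U=X$.
2. While $U\neq\emptyset$, do the following.
   - Choose $z\in X$ as in Lemma 5, with $h=N$.
   - Probe $z$. If the probe returns a basis, record it.
   - Delete from $U$ every $x$ with $a\cdot x\ge a\cdot z$.
3. Return the heaviest recorded basis, if there is one.

Choosing $z$ is a finite computation that needs no queries.

#### 2.2.2 Correctness and Number of Queries

**Lemma 6.** *For any weighted matroid with prices in $P\cup\{0\}$, the algorithm finds a heaviest basis with price in $J$, or establishes that there is none. It makes at most $1+ND\ln(r+1)$ probes.*

**Proof.** We first check that Lemma 5 applies. The set $X$ consists of the integer points of a convex set, so it contains its integral midpoints. The residue of $x\in X$ is determined by the set $A=\{p\in P:x_p\text{ is odd}\}$, because $x_0=r-\sum_{p\in P}x_p$. Moreover,
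$$\sum_{p\in A}p\ \le\ \sum_{p\in P}p\,x_p\ \le\ B .$$
Thus $X$ meets at most $N$ residue classes.

Each round deletes at least a $1/N$ fraction of $U$. Since $|X|\le(r+1)^D$, the bound on the number of rounds follows.

Every recorded basis has its profile in $X$, so its price is in $J$. Conversely, let $T$ be any basis with price in $J$. Its profile is deleted in some round. By Lemma 4, that round records a basis at least as heavy as $T$. ∎

Taking $J=[0,B]$ gives the main upper bound.

**Theorem 7.** *For arbitrary real lengths and positive real prices, IMB can be solved exactly and deterministically with $N(P,B)\cdot\mathrm{poly}(m)$ independence queries.*

**Corollary 8.** *The following bounds hold for IMB. The upper bounds are deterministic, and the lower bounds hold for randomized algorithms.*

1. *With $D$ distinct prices, $2^D\,\mathrm{poly}(m)$ queries suffice. On instances with $m=2D$, $\Omega(2^D/D^3)$ queries are necessary.*
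2. *With integer prices and budget at most $B$, $\exp((\pi/\sqrt3+o(1))\sqrt B)\,\mathrm{poly}(m)$ queries suffice. On instances with $m=2B$, $\exp((\pi/\sqrt3-o(1))\sqrt B)$ queries are necessary.*

**Proof.** We always have $N\le2^D$, with equality for $P=\{1,\dots,D\}$ and $B=D(D+1)/2$.

Let $q(b)$ be the number of partitions of $b$ into distinct parts. For integer prices we have $N\le\sum_{b=0}^Bq(b)$, with equality for $P=\{1,\dots,B\}$. Hardy and Ramanujan [17] showed that $\ln q(b)\sim\pi\sqrt{b/3}$. Both parts now follow from Theorems 2 and 7. ∎

### 2.3 Continuous improvement

Theorem 2 already covers CIMB. The upper bound carries over as well.

**Theorem 9.** *CIMB can be solved exactly and deterministically with $N(P,B)\cdot\mathrm{poly}(m)$ independence queries. Hence Corollary 8 also holds for CIMB.*

**Proof.** Take an optimal solution. Fix its basis and, for each element, a segment between consecutive stages that contains the amount spent on it. What remains is a linear program with bounds on the variables and one budget inequality. At an optimal vertex, at most one element is strictly between two stages. If there is such an element, the budget is tight.

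Theorem 7 handles the case in which there is no such element. Otherwise, guess the element $e$, which is not a loop, and its segment $[c_{e,i-1},c_{e,i}]$. There are at most $m$ choices. Let $\sigma$ be the slope of the length on this segment.

The other elements use whole stages and form a basis of $M/e$. Let their total price be $c$ and their total length be $L$. We spend $B-c$ on $e$, so $c$ must lie in
$$J=[B-c_{e,i},\ B-c_{e,i-1}]\cap[0,B].$$
The length of the solution is then
$$(L-\sigma c)+l_{e,i-1}+\sigma(B-c_{e,i-1}).$$
Only the first term varies. We maximize it by applying Lemma 6 to the stage copies of $M/e$, with weight equal to length minus $\sigma$ times price. Each basis found in this way gives a feasible solution, and we return the best solution over all cases. ∎

### 2.4 Further extensions

**Several budgets.** Let the prices of upgrades be nonzero vectors in $\mathbb Z_{\ge0}^d$, and let $B=(B_1,\dots,B_d)$ be an integer vector. Define $N(P,B)$ using the coordinatewise order.

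**Theorem 10.** *IMB with $d$ budgets can be solved with $N(P,B)\cdot\mathrm{poly}(m)$ queries. For every $P$ and $B$, every randomized algorithm needs at least $\lfloor N(P,B)/(3(D+1)\prod_i(B_i+1))\rfloor$ queries on some instance with prices from $P$ and budgets at most $B$.*

**Proof.** The proof of Lemma 6 is unchanged when $J$ is any convex subset of $\prod_i[0,B_i]$. For the lower bound, repeat the proof of Theorem 2. Group the subsets by size $k$ and vector sum $\beta$, and give the upgrade of $p$ the length $\|p\|_1+1$. The length of a solution is at most $\|\beta\|_1+k$. Equality holds exactly when its basis is in $\mathcal C$ and is fully upgraded. ∎

Taking $J$ to be a single point, we can also find a heaviest basis whose total price equals a given vector. For prices in $\{0,\dots,\Delta\}^d$ this takes $2^{(\Delta+1)^d}\mathrm{poly}(m)$ queries. The bound of [7], on time and without an objective function, is $\Delta^{O(\Delta)^d}\mathrm{poly}(m)$.

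**Sparse price lists.** If the prices are powers of two, then $N\le B+1$ and Theorem 2 says nothing. The problem is nevertheless hard.

**Theorem 11.** *Let $D$ be a positive multiple of $4$ and let $P=\{1,2,4,\dots,2^{D-1}\}$. Every randomized exact algorithm for IMB needs $\frac13\binom{D/2}{D/4}=\Omega(2^{D/2}/\sqrt D)$ queries on some instance with prices from $P$ and $m=3D$.*

**Proof.** Put $k=D/2$. For $0\le i<k$, take two elements $a_i,a_i'$ with upgrade price $4^i$, and one element $b_i$ with upgrade price $2\cdot4^i$. Let $H$ consist of all the $a_i$ and $a_i'$. Let $\mathcal C$ consist of all unions of $k/2$ pairs $\{a_i,a_i'\}$. Use the matroids of Lemma 1 on $H$, and add every $b_i$ as a coloop.

All base lengths are $0$. The upgraded length is the price plus $1$ on $H$, and the price itself on the $b_i$. The budget is $\beta=\sum_i2\cdot4^i$.

Every solution has length at most $\beta+k$. Equality requires that all $k$ basis elements in $H$ are upgraded and that exactly $\beta$ is spent. Suppose this happens, and write the amount spent on group $i$ as $u_i4^i$, where $0\le u_i\le4$. Reducing $\sum_iu_i4^i=\beta$ modulo $4$ gives $u_0=2$, and inductively $u_i=2$ for all $i$. So the basis contains both or neither of $a_i,a_i'$, and its part in $H$ belongs to $\mathcal C$.

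Conversely, an independent $S\in\mathcal C$ attains $\beta+k$, if we also upgrade $b_i$ in each group that $S$ misses. Lemma 1 completes the proof. ∎

**Approximation.** Theorem 4 of [1] states a running time polynomial in $1/\epsilon$, but the subroutine of [3] that it calls is polynomial only for fixed $\epsilon$. By [6], no argument valid for all matroids can give such a running time. Our instances make this quantitative.

**Corollary 12.** *As $\epsilon\to0$, every randomized $(1-\epsilon)$-approximation algorithm for IMB needs $\exp((\pi/\sqrt3-o(1))/\sqrt\epsilon)$ queries on some instance with nonnegative lengths and at most $1/\epsilon$ elements.*

**Proof.** Let $B$ be the largest integer with $\epsilon(B+\sqrt{2B})<1$, so that $B\sim1/\epsilon$. Use the instances of Theorem 2 with $P=\{1,\dots,B\}$. Their lengths are integers. Since $k$ distinct positive integers sum to $\beta\le B$, the optimum is at most $\beta+k\le B+\sqrt{2B}$. A $(1-\epsilon)$-approximate solution is therefore optimal, and the bound in Corollary 8(2) applies. ∎

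**Running time.** The search for $z$ in our algorithm is expensive. A different algorithm, with a weaker query bound, is efficient for small $D$. It applies in particular to spanning trees.

**Theorem 13.** *For rational data and $D\ge1$ distinct prices, IMB and CIMB can be solved, with high probability, in time $(\log 2D)^{O(D)}$ times a polynomial in the input size.*

**Proof.** It suffices to solve the problem of Lemma 6, with weights scaled to integers. For an integer $\tau$, consider the points $y$ of the base polytope of $\hat M$ that have weight at least $\tau$ and price in $J$. Let $K_\tau\subseteq\mathbb R^P$ be the set of their vectors of class sums $(y(\hat E_p))_{p\in P}$.

Suppose that $K_\tau$ contains an integer point, and let $z$ be the corresponding profile. Then some such $y$ lies in the common base polytope of $\hat M$ and $\Pi_z$. That polytope is integral [14, Chapter 41], so a probe at $z$ finds a feasible basis of weight at least $\tau$. Conversely, every such basis gives an integer point of $K_\tau$.

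The polytope $K_\tau$ has polynomial facet complexity. Linear optimization over it, and hence separation, takes polynomial time [18]. If it is nonempty, adding a cube of side $2^{-\mathrm{poly}}$ makes it full-dimensional without adding integer points.

Reis and Rothvoss [19] find an integer point in a well-bounded convex body in $\mathbb R^D$ given by a separation oracle, or report that there is none, in randomized time $(\log2D)^{O(D)}$ times a polynomial in the encoding length. Binary search on $\tau$ finishes the proof. ∎

## 3 A barrier at 1/2 for arbitrary families

We now replace the matroid by an unknown nonempty family $\mathcal F\subseteq2^E$. A query is a vector $w\in\mathbb R^E$, and the oracle returns some $w$-heaviest member of $\mathcal F$. Each element has integer lengths $0\le l_e\le h_e$, and at most $k\ge1$ elements may be upgraded. The value $\mathrm{val}(S)$ is $l(S)$ plus the sum of the $k$ largest gains $h_e-l_e$ in $S$, or of all its gains if $|S|<k$. We seek a member of $\mathcal F$ of largest value, denoted OPT.

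**Theorem 14.** *For all integers $t\ge4$ and $s\ge1$, there are lengths in $\{0,1\}$ on $12t^2(t+2)s$ elements, a bound $k$, and a random downward closed family with the following property. Any algorithm making $Q$ queries returns a member of value greater than $(\frac12+\frac3{2t})\mathrm{OPT}$ with probability at most $(2Q+1)2^{-s}$.*

**Proof.** We hide a random set, as is usual in oracle lower bounds [20]. Put $k=ts$, $u=(t+2)k$ and $n=6tu$. Let $E$ be the union of two disjoint pools $A$ and $G$, each of size $n$. Set $l=h=1$ on $A$, and $l=0$, $h=1$ on $G$. Then
$$\mathrm{val}(S)=|S\cap A|+\min\{k,|S\cap G|\}.$$

Let $\mathcal F_0$ consist of all sets of value at most $k+3s$. Let $T$ be the union of independent uniform $k$-subsets of $A$ and of $G$, and put $\mathcal F=\mathcal F_0\cup2^T$. Thus $\mathrm{OPT}=2k$, and a successful algorithm must return a subset of $T$ outside $\mathcal F_0$. Fix an oracle for $\mathcal F_0$. The oracle for $\mathcal F$ gives the same answer whenever that answer is valid.

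We claim that, for a fixed query $w$, the two oracles agree with probability at least $1-2^{1-s}$. Both families are downward closed, so their maximum weights do not change if negative weights are replaced by $0$. We may therefore assume $w\ge0$.

Call the $u$ heaviest elements of each pool *heavy*, and let $\theta_A,\theta_G$ be the smallest heavy weights in the two pools. The probability that $T$ contains at least $s$ heavy elements of a given pool is at most
$$\binom ks(u/n)^s\le(etu/n)^s\le2^{-s}.$$
Suppose that this happens in neither pool, and let $R$ be the set of heavy elements of $T$. Then
$$w(T)\le w(R)+k\theta_A+k\theta_G .$$

Form $S_1$ by adding to $R$ another $k+s$ heavy elements of $A$. Form $S_2$ by adding to $R$ another $(t+1)k$ heavy elements of $G$. There are enough heavy elements for both. Since $\mathrm{val}(S_1)\le k+3s$ and $\mathrm{val}(S_2)\le k+s$, both sets lie in $\mathcal F_0$. Using $t(k+s)=(t+1)k$, we get
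$$\frac t{t+1}w(S_1)+\frac1{t+1}w(S_2)\ \ge\ w(R)+k\theta_A+k\theta_G\ \ge\ w(T).$$
So some member of $\mathcal F_0$ is at least as heavy as $T$, which proves the claim.

Fix the coins of the algorithm and run it against $\mathcal F_0$. Its queries and its output do not depend on $T$. With probability at least $1-2Q\,2^{-s}$, the run against $\mathcal F$ is the same. An output outside $\mathcal F_0$ has more than $k$ elements, so it is a subset of $T$ with probability at most $(k/n)^k\le2^{-s}$. ∎

**Remark** The argument of [1] also solves the improved problem separately, by maximizing the sum of the $k$ largest weights in a member. An oracle for this task does not help. Every $k$-set belongs to $\mathcal F_0$, so that oracle never has to reveal $T$.

The ratio $1/2$ is attained by a Lagrangian argument of the kind used in [21].

**Theorem 15.** *A member of value at least $\mathrm{OPT}/2$ can be found with $O(\log(2+h(E)))$ queries.*

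**Proof.** Given $V\ge0$, put $\lambda=V/(2k)$ and query $w_e=l_e+\max\{h_e-l_e-\lambda,0\}$. Let $S$ be the answer. Every set has value at most its weight plus $\lambda k$. So if $V\le\mathrm{OPT}$, then $w(S)\ge V/2$.

If at most $k$ gains in $S$ exceed $\lambda$, then $\mathrm{val}(S)\ge w(S)$. Otherwise $\mathrm{val}(S)\ge\lambda k=V/2$. Hence the test "$\mathrm{val}(S)\ge V/2$" succeeds for every $V\le\mathrm{OPT}$. Binary search over the integers in $[0,h(E)]$ finds some $V\ge\mathrm{OPT}$ for which it succeeds. ∎

## 4 Concluding Remarks

We have determined the number of queries for IMB and CIMB with integer prices, up to factors polynomial in $m$ and $B$. We do not know whether running time $N(P,B)$ times a polynomial is possible. When the prices are exponentially large, the lost factor $B$ matters. For powers of two, Theorems 7 and 11 place the base of the exponential in $D$ between $\sqrt2$ and $2$, and its exact value is open.
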